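# Exact Orthonormal Sketches for Coded Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an orthonormal block sketch, shared among $K$ workers, can be reweighted to give the *exact* least squares gradient for every set of $\delta K$ stragglers. The answer depends on the signs of the weights. With nonnegative weights, every linear encoding needs redundancy at least $K^{\delta}/20$ when $\delta\le 1/2$. Redundancy $O(\sqrt K)$ suffices for each $\delta<1/2$, so the exponent is sharp as $\delta\to1/2$. For $\delta>1/2$, nonnegative weights beat plain averaging by at most a constant factor, up to redundancy $K/2$. Negative weights reduce the cost exponentially. For every $\delta<1$, we construct exact orthonormal sketches with redundancy $\log K$ and weights of size $O(\log^{3/2}K)$. We also prove that redundancy and weights cannot both stay bounded.

## I. Introduction and Preliminaries

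We ask how much storage it takes to make an orthonormal sketch exact in the presence of stragglers. Charalambides, Mahdavifar, Pilanci and Hero [1], [2] rotate a regression problem, distribute its blocks, and add up whichever partial gradients arrive first. Karakus et al. [3] use redundant frames in a similar way. These schemes are well conditioned, and each iteration takes a gradient step on a sketched least squares problem. The gradient, however, is only approximate.

Exact schemes pay in other ways. Gradient coding on uncoded data stores each sample $s+1$ times to tolerate $s$ stragglers [4]. Polynomial codes [5], [6] tolerate a constant fraction of stragglers with constant redundancy, but they decode by interpolation. The stabilized versions in [7], [8] have condition number bounds $O(K^{2s})$ and $O(K^{s+5.5})$, which are superexponential when $s=\delta K$.

We keep the architecture of [1], allow redundancy $\rho$, and let the server multiply each response by a scalar. For a fixed straggler fraction $\delta$, exact recovery has the following costs.

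| Weights | Stragglers | Necessary | Sufficient |
|---|---|---|---|
| nonnegative | $\delta<1/2$ | $\rho\ge K^\delta/20$ | $\rho=O(\sqrt K)$ |
| nonnegative | $\delta>1/2$ | $\rho>K/2$ | $\rho=K$ |
| signed, of size at most $\kappa$ | $0<\delta<1$ | $\max(\rho,\kappa)\to\infty$ | $\rho=\log K$, $\kappa=O(\log^{3/2}K)$ |

The first lower bound holds for every linear encoding and every block size. The converse in [5], which also permits signed decoding, gives only $\rho\ge1/(1-\delta)$. The last row shows that exact recovery need cost only $O(\log\log K)$ extra bits of precision at the workers.

There are several related lines of work. Optimal decoding for approximate gradient codes on uncoded data is studied in [9]. Numerically erasure-robust frames [10] stay well conditioned after erasures, and scalable frames [11] become tight after rescaling. Our nonnegative problem asks for a frame that stays scalable after erasures. Its lower bound combines a scaling in the style of Barthe and Forster [12], [13] with Sparre Andersen's identity for random walks [14]. Its upper bound follows the halfspace-depth approach to random cubature [15].

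The signed construction multiplies sections on an algebraic curve, an idea familiar over finite fields [16], [17]. To control the weights, we combine an integral identity of the kind found by Carlen [18] with the near-optimal spectral gaps of random hyperbolic surfaces [19], [20].

Section II sets up the model. Sections III and IV treat nonnegative and signed weights. Section V discusses precision and security, and Section VI lists what remains open. Proofs are in the appendices.

## II. Sketched Linear Regression

### A. Least Squares and Block Sketches

Let $A\in\mathbb R^{N\times d}$ and $b\in\mathbb R^N$. Steepest descent on $\|Ax-b\|_2^2$ requires the gradient $g=2A^T(Ax-b)$.

A *block sketch* $E$ is a stack of $K$ blocks $E_k\in\mathbb R^{\tau\times N}$. Its *redundancy* is $\rho=K\tau/N$, and it is *orthonormal* if $E^TE=I_N$. The scheme of [1] has $\rho=1$. Write $P_k=E_k^TE_k$. Worker $k$ stores $(E_kA,E_kb)$ and returns
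$$g_k=2A^TP_k(Ax-b).$$

### B. Stragglers and Reweighting

The server outputs $\hat g=\sum_kw_kg_k$. The weights vanish on the stragglers. They may depend on the straggler set, but not on the data.

**Definition 1.** A block sketch *tolerates $s$ stragglers with distortion $\epsilon<1$* if, for every set $Z$ of at most $s$ workers, there is $w\in\mathbb R^K$ vanishing on $Z$ such that
$$\Big\|\sum_kw_kP_k-I_N\Big\|_2\le\epsilon. \tag{1}$$
It is *exact* if $\epsilon=0$, that is, if $\hat g=g$ for all $A,b,x$.

Our constructions have $N\le K$. Tensoring with an identity matrix and deleting columns extends them to every larger $N$, at a cost of at most a factor of two in $\rho$. Logarithms are natural.

## III. Sketches with Nonnegative Weights

When $w\ge0$, the blocks $\sqrt{w_k}E_k$ form a sketching matrix, and $\hat g$ is the gradient of the sketched problem. Condition (1) is then the $\ell_2$-subspace embedding property for all subspaces at once. Exactness means that the sketch formed by the responding workers is itself orthonormal. Throughout this section, $\delta=s/K$.

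**Theorem 2.** Let $\delta\le1/2$. Every block sketch that tolerates $s$ stragglers with distortion $\epsilon$ and nonnegative weights satisfies
$$\rho\ \ge\ \min\Big\{\frac{K^\delta}{20},\ \frac1{16\epsilon}\Big\}.$$
In particular, exactness requires $\rho\ge K^\delta/20$.

Orthonormality is not assumed. The proof begins by finding, for each worker, a test matrix to which that worker responds strongly.

**Lemma 3.** Suppose $\sum_kP_k\succ0$. There is a nonzero subspace of $\mathbb R^N$ with the following property. After compressing the $P_k$ to it and discarding those that vanish, there are nonzero matrices $M_k\succeq0$ whose sum $Y$ is positive definite, and
$$\operatorname{tr}(M_kP_k)\ge\frac{\operatorname{tr}(YP_k)}{2\rho}\qquad\text{for every remaining }k.$$

We then add up randomly chosen tests, so that each worker's response becomes a random walk. In an exact scheme, more than $s$ of these walks must be at or above their mean at all times. Sparre Andersen's identity converts this into a bound of about $K^{-\delta}$ on the probability that a typical walk stays below its mean for $K$ steps. Lemma 3 shows that the same probability is $\Omega(1/\rho)$.

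Random blocks give an upper bound.

**Proposition 4.** Let $\delta=1/2-\gamma$ with $\gamma>0$. There is an exact orthonormal sketch with nonnegative weights that tolerates $s$ stragglers and has $\rho=O(\gamma^{-3}\sqrt K)$.

Thus mixing the rows improves quadratically on replication, and the exponent in Theorem 2 is sharp as $\delta\to1/2$. Beyond one half, the behavior changes.

**Proposition 5.** Let $\delta=1/2+\gamma$ with $\gamma>0$, and let $\rho\le K/2$. With nonnegative weights, every block sketch has distortion
$$\epsilon\ge\frac{\gamma^{3/2}}{4\sqrt\rho}.$$

For comparison, take a random orthonormal sketch with $N\ge K$ and large $\rho$, and weight all responses equally. Standard singular value bounds [21] and a union bound over straggler sets give distortion $O(\rho^{-1/2})$ for each fixed $\delta<1$. In the range of Proposition 5, the decoding-free rule of [1], [3] is therefore optimal up to a constant factor.

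## IV. Sketches with Signed Weights

Negative weights remove both the polynomial cost and the barrier at one half.

**Theorem 6.** For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds for all large $K$ and all $r\in[C,\log K]$. There is a real orthonormal sketch of redundancy at most $r$ that tolerates $\delta K$ stragglers exactly, with weights
$$|w_k|\le C\,r^{3/2}K^{C/r}.$$

For every $\eta>0$, constant redundancy therefore gives weights $O(K^\eta)$. Redundancy $\log K$ gives weights $O(\log^{3/2}K)$.

### A. The Hyperbolic Sketch

We use the following result of Hide, Macera and Thomas [20, Theorem 1.1]. For every closed hyperbolic surface $X_0$ there are $b_0,c_0>0$ such that, with probability tending to one, a uniformly random cover of degree $n$ has no new Laplace eigenvalue below $1/4-c_0n^{-b_0}$.

Let $X_0$ be the Bolza surface, which has genus two and first positive eigenvalue greater than $1/4$ [22]. For all large $n$, we obtain a connected cover $X$ of genus $n+1$, area $4\pi n$, and spectral gap
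$$\lambda\ge 1/4-c_0n^{-b_0}. \tag{2}$$

Set $\alpha=1-\delta$ and
$$M=\Big\lceil\frac8\alpha\Big\rceil,\quad J=\Big\lceil\frac{32}\alpha\Big\rceil,\quad n=\Big\lfloor\frac K{MJ}\Big\rfloor,\quad h=\Big\lceil\frac{192K}r\Big\rceil,\quad \zeta=\frac hn.$$
Then $1/r\le\zeta\le386MJ/r$. We take the constant in Theorem 6 large enough that $\zeta\le1/2$. Since $\zeta\ge1/\log K$, (2) gives $4\lambda\ge1/(1+\zeta)$ for large $K$.

Fix $J$ disjoint embedded discs of equal radius in $X_0$. They lift to discs $D_1,\dots,D_{Jn}$ in $X$, with centers $z_j$. Let $\mathcal L$ be a holomorphic line bundle on $X$ of degree $n+h$, with a Hermitian metric of constant curvature. By Riemann–Roch, it has at least $h$ independent holomorphic sections.

Choose a unit vector in the fiber over each $z_j$, so that sections take complex values there. These values determine the section, because $Jn>n+h$. Products of two sections are sections of $\mathcal L^2$, and the next two lemmas limit how much such products can concentrate. Let $\mu$ be the normalized area measure on $X$.

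**Lemma 7.** For every holomorphic section $F$ of $\mathcal L^2$ and every $p>0$,
$$\Big(\int|F|^{p/2}d\mu\Big)^2\ \ge\ \Big(1-\frac{p(1+\zeta)}{4\lambda}\Big)\int|F|^pd\mu .$$

Since $\lambda$ is almost $1/4$, the inequality is useful for $p$ almost equal to $1$. This is the exponent we need, because $\ell_1$ estimates are dual to bounds on the largest weight.

**Lemma 8.** There is $C=C(\delta)$ such that, for every holomorphic section $F$ of $\mathcal L^2$ and every set $\mathcal A$ of at least $\alpha Jn/2$ indices,
$$\sum_{j=1}^{Jn}|F(z_j)|\le C\zeta^{-1}n^{5\zeta}\sum_{j\in\mathcal A}|F(z_j)|.$$

The last ingredient turns complex products into the real inner product.

**Lemma 9.** Let $\phi_1,\dots,\phi_\nu\in\mathbb C^h$ satisfy $\sum_j\phi_j\phi_j^*=I$. There are $c\in[-1,1]^\nu$, an integer $N\ge h/192$, and $U\in\mathbb C^{h\times N}$ with orthonormal columns, such that
$$\operatorname{Re}\Big(U^T\sum_jc_j\phi_j\phi_j^T\,U\Big)=\sqrt{\frac h{8\nu}}\;I_N.$$

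**Algorithm 1: Hyperbolic Orthonormal Sketch**

1. Choose sections $f_1,\dots,f_h$ of $\mathcal L$ whose vectors of values at the $z_j$ are orthonormal.
2. Set $\phi_j=(f_1(z_j),\dots,f_h(z_j))^T$, and take $c,U$ from Lemma 9.
3. Write $\psi_j=U^T\phi_j=x_j+\mathrm iy_j$, with $x_j,y_j\in\mathbb R^N$.
4. For $1\le j\le Jn$ and $0\le l<M$, give worker $(j,l)$ the single row
$$\sqrt{2/M}\,\big(\cos(\pi l/M)\,x_j+\sin(\pi l/M)\,y_j\big)^T.$$
5. Give the zero row to the remaining $K-MJn$ workers.

### B. A Limit for Signed Weights

The growth in Theorem 6 cannot be removed entirely, whatever the block size.

**Theorem 10.** Fix $\delta>0$ and $R\ge1$. For all sufficiently large $K$, no orthonormal block sketch with $\rho\le R$ tolerates $\delta K$ stragglers exactly with weights $|w_k|\le R$.

## V. Precision and Security

Suppose worker $k$ returns $g_k$ with an error of norm at most
$$u\,\|E_kA\|_F\big(\|E_kA\|_F\|x\|_2+\|E_kb\|_2\big),$$
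which is the usual form of a rounding error bound. If $E$ is orthonormal and exact with $|w_k|\le\kappa$, then Cauchy–Schwarz gives
$$\|\hat g-g\|_2\le\kappa\,u\,\|A\|_F\big(\|A\|_F\|x\|_2+\|b\|_2\big).$$
This is $\kappa$ times the bound for uncoded data with no stragglers. At redundancy $\log K$, Theorem 6 thus loses $\frac32\log_2\log K+O(1)$ bits.

All our constructions can be combined with the secret rotation of [1]. Replacing $E$ by $E\Pi$, with $\Pi$ orthogonal, preserves (1) with the same weights. If $\Pi$ is Haar distributed, the law of all the stored blocks depends on $[A\ b]$ only through its Gram matrix. That matrix is not hidden from workers who pool their blocks.

## VI. Concluding Remarks

Exact recovery from an orthonormal sketch needs polynomial redundancy when the weights are nonnegative. With signed weights of polylogarithmic size, logarithmic redundancy suffices.

Two quantitative gaps remain. For fixed $\delta<1/2$, we place the optimal exponent for nonnegative weights between $\delta$ and $1/2$, but do not determine it. For signed weights, we show that the best value of $\max(\rho,\kappa)$ is unbounded and at most $O(\log^{3/2}K)$. Our constructions are randomized, and we have not optimized their constants or their encoding time.

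## References

[1] N. Charalambides, H. Mahdavifar, M. Pilanci, A. O. Hero III, "Orthonormal sketches for secure coded regression," arXiv:2201.08522.

[2] N. Charalambides, H. Mahdavifar, M. Pilanci, A. O. Hero III, "Iterative sketching for secure coded regression," arXiv:2308.04185.

[3] C. Karakus, Y. Sun, S. Diggavi, W. Yin, "Straggler mitigation in distributed optimization through data encoding," *NeurIPS*, 2017.

[4] R. Tandon, Q. Lei, A. G. Dimakis, N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[5] S. Li, S. M. Mousavi Kalan, Q. Yu, M. Soltanolkotabi, A. S. Avestimehr, "Polynomially coded regression: Optimal straggler mitigation via data encoding," arXiv:1805.09934.

[6] S. Dutta et al., "On the optimal recovery threshold of coded matrix multiplication," arXiv:1801.10292.

[7] M. Fahim, V. R. Cadambe, "Numerically stable polynomially coded computing," *IEEE Trans. Inf. Theory*, 2021.

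[8] A. Ramamoorthy, L. Tang, "Numerically stable coded matrix computations via circulant and rotation matrix embeddings," arXiv:1910.06515.

[9] M. Glasgow, M. Wootters, "Approximate gradient coding with optimal decoding," arXiv:2006.09638.

[10] M. Fickus, D. G. Mixon, "Numerically erasure-robust frames," arXiv:1202.4525.

[11] G. Kutyniok, K. A. Okoudjou, F. Philipp, E. K. Tuley, "Scalable frames," *Linear Algebra Appl.*, 2013.

[12] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, 1998.

[13] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, 2002.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., §XII.7.

[15] S. Hayakawa, T. Lyons, H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Relat. Fields*, 2023.

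[16] D. V. Chudnovsky, G. V. Chudnovsky, "Algebraic complexities and algebraic curves over finite fields," *J. Complexity*, 1988.

[17] H. Chen, R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," *CRYPTO*, 2006.

[18] E. A. Carlen, "Some integral identities and inequalities for entire functions and their application to the coherent state transform," *J. Funct. Anal.*, 1991.

[19] M. Magee, D. Puder, R. van Handel, "Strong convergence of uniformly random permutation representations of surface groups," arXiv:2504.08988.

[20] W. Hide, D. Macera, J. Thomas, "Spectral gap with polynomial rate for random covering surfaces," arXiv:2505.08479.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[22] F. Jenni, "Über den ersten Eigenwert des Laplace-Operators auf ausgewählten Beispielen kompakter Riemannscher Flächen," *Comment. Math. Helv.*, 1984.

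## Appendix A: Proofs of Section III

**Proof of Lemma 3.** For a nonzero subspace $V$, let $K(V)\ge1$ be the number of $k$ with $E_kV\ne0$. Choose $V$ to maximize $\theta=\dim V/K(V)$, so that $\theta\ge N/K$. Compress to $V$ and keep the $K(V)$ nonzero matrices.

The common kernel of any set $\mathcal B$ of these matrices has dimension at most $\theta(K(V)-|\mathcal B|)$, by the maximality of $\theta$. Hence
$$\operatorname{rank}\sum_{k\in\mathcal B}P_k\ge\theta|\mathcal B|. \tag{3}$$

For $x\ge0$, put $G(x)=\sum_ke^{x_k}P_k$. Let $c>0$ be the smallest nonzero eigenvalue among all the sums in (3). Every eigenvalue of $G(x)$ is at least $c$. For $t\ge0$, (3) shows that at least $\theta\cdot\#\{k:x_k\ge t\}$ eigenvalues are at least $ce^t$. Integrating over $t$ gives
$$\log\det G(x)\ge\dim V\cdot\log c+\theta\sum_kx_k.$$

Therefore $\log\det G(x)-\frac\theta2\sum_kx_k$ attains its minimum on $x\ge0$. Its partial derivatives are nonnegative at a minimizer. With $Y=G(x)^{-1}$, this says that $e^{x_k}\operatorname{tr}(YP_k)\ge\theta/2$.

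Set $M_k=e^{x_k}YP_kY$. These matrices are nonzero and sum to $Y$. Since $Y^{1/2}P_kY^{1/2}$ has rank at most $\tau$,
$$\operatorname{tr}(M_kP_k)\ge\frac{e^{x_k}(\operatorname{tr}YP_k)^2}\tau\ge\frac\theta{2\tau}\operatorname{tr}(YP_k)\ge\frac{\operatorname{tr}(YP_k)}{2\rho}.\qquad\blacksquare$$

We recall Sparre Andersen's identity [14]. If $T_n$ is a real random walk with i.i.d. steps and $0<z<1$, then
$$(1-z)\sum_{n\ge0}z^n\Pr[T_1,\dots,T_n<0]=\exp\Big(-\sum_{n\ge1}\frac{z^n}n\Pr[T_n\ge0]\Big). \tag{4}$$

**Proof of Theorem 2.** Condition (1) implies $\sum_kP_k\succ0$, so $\rho\ge1$. Assume $\epsilon\le1/(16\rho)$, since otherwise there is nothing to prove. We will show that
$$16\rho\ge K^{(s-4\rho)/K}. \tag{5}$$
This is trivial if $s\le4\rho$, so let $s>4\rho$. Apply Lemma 3, noting that compression preserves (1).

*Step 1: the walks.* Draw $i_1,i_2,\dots$ independently with probabilities $\pi_i=\operatorname{tr}M_i/\operatorname{tr}Y$. Define
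$$Q_n=\sum_{j=1}^n\frac{M_{i_j}}{\pi_{i_j}},\qquad S_n^k=\frac{\operatorname{tr}(Q_nP_k)}{\operatorname{tr}(YP_k)},\qquad a=\frac{1-\epsilon}{1+\epsilon}.$$
Then $Q_n\succeq0$ and $\operatorname{tr}Q_n=n\operatorname{tr}Y$. For each $k$, the steps of $S^k_n$ are i.i.d., nonnegative, and of mean one.

For every outcome and every $n\ge1$, more than $s$ workers satisfy $S_n^k\ge an$. Otherwise, declare those workers stragglers and take the corresponding weights $w\ge0$. Some remaining worker has positive weight, so
$$(1-\epsilon)n\operatorname{tr}Y\le\sum_kw_k\operatorname{tr}(Q_nP_k)<an\sum_kw_k\operatorname{tr}(YP_k)\le an(1+\epsilon)\operatorname{tr}Y.$$
The two ends are equal, which is a contradiction.

*Step 2: staying low is unlikely.* Call $k$ *light* if $\pi_k\le1/(4\rho)$, and let $\ell$ be the number of light workers. Fewer than $4\rho$ workers are not light. Step 1 therefore gives $\ell\ge1$ and
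$$\sum_{k\text{ light}}\Pr[S_n^k\ge an]\ge s-4\rho\qquad(n\ge1).$$
Put $z=\ell/(\ell+1)$, and define
$$q_n^k=\Pr[S_j^k<aj\text{ for all }1\le j\le n],\qquad \Gamma_k=(1-z)\sum_{n\ge0}z^nq_n^k.$$
Apply (4) to each walk $S_n^k-an$ and multiply the resulting identities. This gives
$$\prod_{k\text{ light}}\Gamma_k\le(\ell+1)^{-(s-4\rho)}. \tag{6}$$
No independence between different workers is used.

*Step 3: staying low is likely.* The averages $S_j^k/j$ form a nonnegative reverse martingale. Doob's maximal inequality, conditional on $S_n^k$, gives
$$q_n^k\ge\mathbb E\Big(1-\frac{S_n^k}{an}\Big)_+\ge\mathbb E\Big(a-\frac{S_n^k}n\Big)_+ .$$
Let $k$ be light. With probability $(1-\pi_k)^n$, none of $i_1,\dots,i_n$ equals $k$. By Lemma 3, the conditional mean of $S_n^k/n$ on this event is at most
$$\frac{1-1/(2\rho)}{1-\pi_k}\le1-\frac1{4\rho}.$$
Also $a\ge1-2\epsilon\ge1-1/(8\rho)$. Hence $q_n^k\ge(1-\pi_k)^n/(8\rho)$, and this bound holds for $n=0$ as well. Summing the geometric series,
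$$\Gamma_k\ge\frac1{8\rho(1+\ell\pi_k)}.$$
Since $\sum_k\pi_k=1$, the AM–GM inequality yields $\prod_{k\text{ light}}\Gamma_k\ge(16\rho)^{-\ell}$.

*Step 4: comparison.* Together with (6), this gives $16\rho\ge(\ell+1)^{(s-4\rho)/\ell}$. The function $\log(1+x)/x$ is decreasing and $\ell\le K$, so (5) follows.

Finally, suppose $\rho<K^\delta/20\le\sqrt K/20$. Since $\log K/\sqrt K\le2/e$, we have $K^{4\rho/K}<1.2$. Then (5) gives $K^\delta<19.2\rho$, a contradiction. $\blacksquare$

**Proof of Proposition 4.** Take $\tau=\lceil C\gamma^{-2}\rceil$ and $N=\lfloor c\gamma\sqrt K\rfloor$, where $C$ is a large and $c$ a small absolute constant. If $N=0$, full replication already meets the bound. Otherwise, let the $E_k$ have independent standard Gaussian entries.

Let $Q\ne0$ be symmetric with $\operatorname{tr}Q\ge0$. Then $\operatorname{tr}(QP_k)$ is a sum of $\tau$ independent Gaussian quadratic forms with nonnegative mean. The fourth central moment of each is at most $15$ times its squared variance. The Berry–Esseen theorem gives
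$$\Pr[\operatorname{tr}(QP_k)>0]\ge1/2-\gamma/3.$$

Homogeneous halfspaces in the space of symmetric matrices have VC dimension at most $N^2$. The VC inequality [21, §8.3] bounds the expected uniform deviation of their empirical frequencies by $O(N/\sqrt K)\le\gamma/3$. So there is an outcome in which, for every such $Q$, more than $s$ workers have $\operatorname{tr}(QP_k)>0$.

Fix this outcome and remove any $s$ workers. Then $I$ lies in the interior of the cone generated by the remaining $P_k$. Otherwise, separation would give $Q\neq0$ with $\operatorname{tr}Q\ge0$ and $\operatorname{tr}(QP_k)\le0$ for all remaining $k$. This proves exactness.

Because $I$ is an interior point, we can write $I=\sum_kv_kP_k$ with every $v_k>0$. Replacing $E_k$ by $\sqrt{v_k}E_k$ makes the sketch orthonormal and leaves the cones unchanged. Its redundancy is $K\tau/N=O(\gamma^{-3}\sqrt K)$. $\blacksquare$

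**Proof of Proposition 5.** Here $\tau\le N/2$. Let $R_i$ be an orthogonal projection of rank $\tau$ whose range contains that of $P_i$. For independent standard Gaussians $\xi_i$, set
$$Q=\sum_i\xi_i\big(R_i-\tfrac\tau NI\big).$$
Then $\operatorname{tr}Q=0$ and $\mathbb E\|Q\|_F^2\le\rho N$.

If $P_k\ne0$, the variable $\operatorname{tr}(QP_k)/\operatorname{tr}P_k$ is a centered Gaussian. The coefficient of $\xi_k$ in it is $1-\tau/N\ge1/2$. It therefore exceeds $-\gamma/2$ with probability at most $1/2+0.4\gamma$. Let $Z$ be the set of workers for which this happens.

By Markov's inequality, $|Z|\le s$ with probability at least $0.6\gamma$, while $\|Q\|_F^2>2\rho N/\gamma$ with probability at most $\gamma/2$. Fix $Q$ with $|Z|\le s$ and $\|Q\|_F^2\le2\rho N/\gamma$. Let $G=\sum_kw_kP_k$ use the weights for $Z$. Then
$$\frac\gamma2(1-\epsilon)N\le\frac\gamma2\operatorname{tr}G\le-\operatorname{tr}\big(Q(G-I)\big)\le\epsilon N\sqrt{2\rho/\gamma}.$$
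Thus $\epsilon/(1-\epsilon)\ge\gamma^{3/2}/\sqrt{8\rho}$. The right side is at most $1/8$, and the claim follows. $\blacksquare$

## Appendix B: Proofs of Section IV

Write $\sigma=1+\zeta$. A nonzero holomorphic section $F$ of $\mathcal L^2$ has $2\sigma n\le3n$ zeros, counted with multiplicity. The curvature is constant and the area is $4\pi n$. The Poincaré–Lelong formula therefore shows that $u=\log|F|$ satisfies
$$\Delta u=-\sigma\quad\text{away from the zeros of }F, \tag{7}$$
where $\Delta=\operatorname{div}\operatorname{grad}$.

**Proof of Lemma 7.** Assume $F\neq0$, and let $v=|F|^{p/2}$. By (7),
$$\Delta(v^2)=4|\nabla v|^2-p\sigma v^2$$
away from the zeros. Integrate over the complement of discs of radius $t$ around the zeros. A zero of order $m$ contributes a boundary term $O(t^{pm})$, which tends to zero with $t$. Hence $v\in H^1(X)$ and
$$\int|\nabla v|^2d\mu=\frac{p\sigma}4\int v^2d\mu.$$
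The Poincaré inequality $\lambda\operatorname{Var}_\mu(v)\le\int|\nabla v|^2d\mu$ now gives the claim. $\blacksquare$

**Proof of Lemma 8.** The constants $c,C$ depend only on $\delta$. Assume $F\ne0$, and scale it so that $1$ is a median of $|F|$. Let $p=\sigma^{-3}$. Since $\zeta\le1/2$ and $4\lambda\ge1/\sigma$,
$$\frac14\le p\le1,\qquad\frac1p\le1+5\zeta,\qquad\frac{p\sigma}{4\lambda}\le\frac1\sigma\le1-\frac\zeta2.$$

*Step 1: large values.* Write $m_t=\int|F|^td\mu$. Lemma 7 at exponent $p/4$, followed by Cauchy–Schwarz on $\{|F|>1\}$, gives
$$\sqrt{3m_{p/4}/4}\le m_{p/8}\le1+\sqrt{m_{p/4}/2}.$$
So $m_{p/4}\le40$. Two more applications of Lemma 7 give $m_{p/2}\le2m_{p/4}^2\le C$ and $m_p\le C/\zeta$. In particular, $\int u_+d\mu\le(2/p)m_{p/2}\le C$.

*Step 2: small values.* For $\Lambda>0$, let $v=\min\{(u+\Lambda)_+,\Lambda\}$. This function is Lipschitz and vanishes near the zeros of $F$. By (7),
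$$\int|\nabla v|^2d\mu=\int\nabla v\cdot\nabla u\,d\mu=\sigma\int v\,d\mu\le\sigma\Lambda.$$
Since $v=\Lambda$ on at least half of $X$, its variance is at least $\Lambda^2\mu(u\le-\Lambda)/2$. The Poincaré inequality gives
$$\mu(u\le-\Lambda)\le C/\Lambda. \tag{8}$$

*Step 3: the full sum.* On $D_j$, let $\varphi(z)=2\sigma\log\cosh(\operatorname{dist}(z,z_j)/2)$. Then $\Delta\varphi=\sigma$ and $0\le\varphi\le C$. So $u+\varphi$ is subharmonic on $D_j$, and it is harmonic if $F$ has no zero there.

Apply the sub-mean inequality to $e^{p(u+\varphi)}$ and to $u+\varphi$. With integrals taken against unnormalized area,
$$|F(z_j)|^p\le C\int_{D_j}|F|^p,\qquad\sup_{\frac12D_j}(u+\varphi)\le C\Big(1+\int_{D_j}u_+\Big). \tag{9}$$
Here $\frac12D_j$ is the concentric disc of half the radius. The discs are disjoint and $p\le1$, so
$$\sum_j|F(z_j)|\le\Big(\sum_j|F(z_j)|^p\Big)^{1/p}\le(Cn/\zeta)^{1/p}\le C\zeta^{-1}n^{1+5\zeta}. \tag{10}$$

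*Step 4: the partial sum.* Call $j$ *bad* if at least one of the following holds:

- $D_j$ contains a zero of $F$;
- $\int_{D_j}u_+>\Lambda$;
- $u\le-\Lambda$ throughout $\frac14D_j$.

The first condition holds for at most $3n\le\alpha Jn/8$ indices. By Step 1 and (8), the other two hold for at most $Cn/\Lambda$ indices. Fix $\Lambda=\Lambda(\delta)$ so that at most $\alpha Jn/4$ indices are bad.

Suppose $j$ is not bad. By (9), there is a constant $C_1$ such that $C_1-u-\varphi$ is nonnegative and harmonic on $\frac12D_j$. At some point of $\frac14D_j$, this function is at most $C_1+\Lambda$. Harnack's inequality then bounds it at $z_j$, so $|F(z_j)|\ge c$.

At least $\alpha Jn/4$ indices of $\mathcal A$ are not bad. Hence $\sum_{j\in\mathcal A}|F(z_j)|\ge cn$. Comparing with (10) proves the lemma. $\blacksquare$

**Proof of Lemma 9.** Let $l_j=\|\phi_j\|_2^2$ and $\beta=h/\nu$, so that $\sum_jl_j=h$. Choose $c_j=\pm\min\{1,\sqrt{\beta/l_j}\}$ with independent uniform signs, taking $c_j=0$ when $l_j=0$. Set $B_j=c_j\phi_j\phi_j^T$ and $B=\sum_jB_j$. Then
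$$\mathbb E\|B\|_F^2=\sum_jl_j\min\{l_j,\beta\}\ge\frac\beta2\sum_{j:\,l_j\ge\beta/2}l_j\ge\frac{\beta h}4.$$

Since $c_j^2l_j\le\beta$, both $\sum_jB_jB_j^*$ and $\sum_jB_j^*B_j$ are at most $\beta I$. Expand $\mathbb E\operatorname{tr}(BB^*)^2$ into its three pairings. The two noncrossing pairings contribute at most $\beta^2h$ each. So does the crossing pairing, because
$$|\operatorname{tr}(B_iB_j^*B_iB_j^*)|\le\|B_iB_j^*\|_F^2=\operatorname{tr}(B_i^*B_iB_j^*B_j).$$

Let $t$ be a uniformly chosen singular value of $B$. We have shown that $\mathbb Et^2\ge\beta/4$ and $\mathbb Et^4\le3\beta^2$. The Paley–Zygmund inequality gives $\Pr[t^2\ge\beta/8]\ge1/192$. Fix signs for which $N\ge h/192$ singular values $t_1,\dots,t_N$ are at least $\sqrt{\beta/8}$.

The matrix $B$ is complex symmetric. Its Takagi factorization provides $U$ with orthonormal columns and $U^TBU=\operatorname{diag}(t_1,\dots,t_N)$. Multiply column $i$ by $e^{\mathrm i\omega_i}$, where $t_i\cos2\omega_i=\sqrt{\beta/8}$. $\blacksquare$

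**Proof of Theorem 6.** We analyze Algorithm 1. Its redundancy is $K/N\le192K/h\le r$. The $M$ workers at the point $z_j$ satisfy
$$\sum_lP_{(j,l)}=x_jx_j^T+y_jy_j^T=\operatorname{Re}(\psi_j\psi_j^*).$$
Since $\sum_j\psi_j\psi_j^*=I_N$, the sketch is orthonormal.

Fix a set of at most $\delta K$ stragglers. For large $K$, at least $\frac34\alpha MJn$ of the workers $(j,l)$ respond. Points with at most two responses account for at most $2Jn\le\frac14\alpha MJn$ of them. So the set $\mathcal A$ of points with at least three responses has size at least $\alpha Jn/2$.

By Lemma 8, the functional $F\mapsto\sum_jc_jF(z_j)$ is bounded by $C\zeta^{-1}n^{5\zeta}$ times the $\ell_1$ norm of $F$ on $\mathcal A$. The Hahn–Banach theorem represents it as $\sum_{j\in\mathcal A}v_jF(z_j)$, with $|v_j|\le C\zeta^{-1}n^{5\zeta}$. Applying this to all pairwise products of $f_1,\dots,f_h$ gives
$$\sum_{j\in\mathcal A}v_j\phi_j\phi_j^T=\sum_jc_j\phi_j\phi_j^T.$$
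By Lemma 9,
$$\sum_{j\in\mathcal A}\operatorname{Re}(v_j\psi_j\psi_j^T)=\sqrt{\zeta/(8J)}\;I_N. \tag{11}$$

Each term in (11) equals $[x_j\ y_j]\,T_j\,[x_j\ y_j]^T$, for a real symmetric $2\times2$ matrix $T_j$ of norm $|v_j|$. The projections onto any three distinct lines in $\mathbb R^2$ form a basis of the symmetric $2\times2$ matrices. So the term is a real combination of three responding matrices $P_{(j,l)}$, with coefficients of size at most $C(M)|v_j|$.

Dividing (11) by $\sqrt{\zeta/(8J)}$ gives exact weights of size at most $C\zeta^{-3/2}n^{5\zeta}\le Cr^{3/2}K^{C/r}$. $\blacksquare$

**Proof of Theorem 10.** Suppose such a sketch exists, and let $H=EE^T$, an orthogonal projection. Every exact weight vector gives a matrix $W=\operatorname{diag}(w)\otimes I_\tau$ with $HWH=H$.

We use the normalized inner product $\langle B,B'\rangle=\operatorname{tr}(B^TB')/(K\tau)$ and its norm $|\cdot|$. Then $1/R\le|H|^2\le1$. For the $\tau\times\tau$ blocks of $H$, put $t_{ki}=\|H_{ki}\|_F^2/\tau$. These numbers are symmetric in $k,i$, and $\sum_kt_{ki}\le1$.

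*Step 1: separating scales.* Let $a\in(0,1/2)$ be small, and put $\eta=a^2$. Fix a sequence $1/2=\theta_1>\theta_2>\cdots>0$ in which each term is sufficiently small in terms of $a$, $\delta$ and the previous term. The two requirements appear below, and neither involves $K$ or the sketch.

Among the first $\lceil\eta^{-2}\rceil$ consecutive pairs, there is a pair $\theta>\theta'$ such that the blocks with $\theta'<t_{ki}\le\theta$ form a matrix $H_2$ with $|H_2|\le\eta$. Write $H=H_1+H_2+H_3$, where $H_1$ contains the blocks with $t_{ki}>\theta$. The matrix $H_1$ is symmetric and has at most $1/\theta$ nonzero blocks in each block row. In particular, $\|H_1\|_2\le1/\theta$.

*Step 2: choosing the stragglers.* Include each worker in a set $\mathcal I$ independently with probability $p=\delta\theta/2$. Let $Z$ consist of all $k$ with $t_{ki}>\theta$ for some $i\in\mathcal I$. By Chebyshev's inequality, $|Z|\le|\mathcal I|/\theta\le\delta K$ except with probability at most $1/(pK)$.

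Let $W$ be the weight matrix for $Z$, and take $W=I$ on the exceptional event. Set $\bar W=\mathbb EW$ and $D=p^{-1}\operatorname{diag}(1_{\mathcal I})\otimes I_\tau$. Taking expectations in $HWHD=HD$ and in $HWH=H$ gives
$$H\,\mathbb E[WHD]=H=H\bar WH. \tag{12}$$

We compare the two sides of (12) on each part of $H$. Outside the exceptional event, $WH_1D=0$. Thus $|\mathbb E[WH_1D]|\le1/(p^2K)$. Next, $\mathbb E[WH_2D]$ and $\bar WH_2$ both have norm at most $R\eta$, since each multiplies the blocks of $H_2$ by scalars of size at most $R$.

For $H_3$, put $c_{ki}=\mathbb E[w_k(1_{\mathcal I}(i)/p-1)]$. Bessel's inequality gives $\sum_ic_{ki}^2\le R^2/p$, so
$$\big|\mathbb E[WH_3D]-\bar WH_3\big|^2\le\frac{\theta'}K\sum_{k,i}c_{ki}^2\le\frac{R^2\theta'}p.$$
We require $\theta'\le p\eta^2$. For large $K$, (12) then implies
$$|H\bar WH_1|\le4R\eta. \tag{13}$$

*Step 3: the range of $H$ is almost contained in that of $H_1$.* By Weierstrass approximation, there is a polynomial $q$ such that
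$$1_{[-a,a]}(x)\le q(x)\le2\quad\text{and}\quad|xq(x)|\le4a\qquad\text{for }|x|\le1/\theta.$$
To obtain it, approximate within $a\theta$ the even piecewise linear function that equals $3/2$ on $[-a,a]$ and $a\theta$ outside $[-2a,2a]$.

The matrix $q(H_1)$ has at most $m$ nonzero blocks per block row, where $m$ depends only on $a$ and $\theta$. We require $2\sqrt{m\theta'}\le\eta$. Let $\Theta$ be the spectral projection of $H_1$ onto its eigenvalues outside $[-a,a]$. Since $H\succeq0$,
$$|(I-\Theta)H|^2=\langle H,I-\Theta\rangle\le\langle H_1+H_2+H_3,\,q(H_1)\rangle\le4a+2\eta+2\sqrt{m\theta'}\le4a+3\eta.$$

By (13), $|H\bar W\Theta|\le4R\eta/a=4Ra$. Therefore
$$R^{-1/2}\le|H|=|H\bar WH|\le|H\bar W\Theta|+R\,|(I-\Theta)H|\le4Ra+R\sqrt{4a+3a^2}.$$
This is false once $a$ is small enough in terms of $R$. $\blacksquare$
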